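# Diversity, Memory, and Learning about a Multidimensional Changing State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents track a stationary Gaussian vector autoregression with an invertible transition matrix $A$ and standard normal innovations. Each sees $m$ rounds of her neighbors' estimates and a private signal with one of finitely many positive definite precision matrices $J_k$. Whether they aggregate information depends on *hidden modes*: solutions $g\neq0$ of $J_kg=\mu Ag$ that are common to all $k$. On the complete network with $n$ nodes and positive shares of all types, we classify every stationary linear equilibrium. Without hidden modes, the error drops from order $1$ to order $1/n$ at a finite memory threshold. Generically, this threshold is the dimension of the state divided by the dimension of signal diversity, rounded up. If the smallest $|\mu|$ exceeds $1$, memory of order $\log n$ is necessary and sufficient for error of order $1/n$. If it equals $1$, the error vanishes as $n$ and $m$ grow, but not exponentially in $m$. If it is below $1$, the error stays bounded away from zero for all $n$ and $m$. The finite threshold extends to other networks. Below it, errors cannot all be of order one over the maximum degree. From it on, dense networks with independently and nondegenerately assigned types have, with high probability, an equilibrium in which they are.

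## 1. Introduction

The conditions that people try to keep up with have many components, and these affect one another. Costs move sales, and sales move hiring. A newcomer who must act on such conditions has her own research and a limited record of what others concluded before her. Each of those conclusions mixes news with what its author heard from still earlier people. When can a society separate the two and stay up to date?

Dasaratha, Golub and Hak (2023), henceforth DGH, study this question for a one-dimensional state. In large stochastic block models, aggregation is nearly perfect in some equilibrium if neighbors' signals have different precisions. With identical precisions it is worse, sometimes drastically. DGH end by anticipating that a version of this message holds for multidimensional states and general Gaussian signals.

In several dimensions, however, diversity is a matter of degree. People may differ in their expertise on one subject and be alike on a hundred others. We determine how much diversity is needed, and in which directions. The answer involves the length of the record that agents observe, which plays little role in DGH's results.

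Our state is a stationary Gaussian vector autoregression in $\mathbb R^p$, with invertible transition matrix $A$ and standard normal innovations. There are finitely many signal types, with positive definite precision matrices $J_k$. Each agent sees $m$ rounds of her neighbors' estimates. A *hidden mode* is a pair $(\mu,g)$, with $g\neq0$, such that
$$J_kg=\mu Ag\quad\text{for every type }k.$$
Along such a direction, news and old information can offset each other in the estimates of all types at once.

We make three contributions. The *first* is a variational principle for the complete network. An equilibrium is a fixed point of a nonlinear map whose dimension grows with $m$, and we do not know it to be unique. We show that the error in every stationary linear equilibrium is nevertheless controlled by one explicit quadratic form. If each type has a positive share of the $n$ nodes, the constants depend on neither $n$ nor $m$.

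The *second*, our main result, classifies learning in that setting. Without hidden modes, the error falls from order $1$ to order $1/n$ when memory reaches a threshold $m^*\le p$. If signals differ in $q\geq1$ dimensions, then $m^*=\lceil p/q\rceil$ for almost every $A$. Diversity on a single subject can therefore be enough to aggregate information on all subjects. With hidden modes, what matters is the smallest modulus $\lambda$ among the numbers $\mu$. Memory reduces the error exponentially if $\lambda>1$, and more slowly if $\lambda=1$. If $\lambda<1$, no population size and no memory bring it close to zero.

The *third* shows that $m^*$ also governs other networks. If $m<m^*$, then on every network and in every equilibrium the worst agent's error exceeds one over the maximum degree by a polynomial factor. If $m\ge m^*$, every dense network with independently and nondegenerately assigned types has, with high probability, an equilibrium in which all errors are $O(1/n)$.

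**An example.** Let sales $\theta^1$ and costs $\theta^2$ evolve as
$$\theta^1_t=\rho\theta^1_{t-1}+\gamma\theta^2_{t-1}+\nu^1_t,\qquad \theta^2_t=\rho\theta^2_{t-1}+\nu^2_t,\qquad 0<\rho<1.$$
Two large groups have precisions $\tau_1\ne\tau_2$ about sales and the same precision $\tau$ about costs. Pretend for now that everyone acting at date $t$ knows $\theta_{t-1}$. After rescaling, the average estimates of group $k$ are
$$\tau_k\theta^1_t+\rho\theta^1_{t-1}+\gamma\theta^2_{t-1}\qquad\text{and}\qquad\tau\theta^2_t+\rho\theta^2_{t-1}.$$
An observer of this round learns $\theta^1_t$ by comparing the groups. She cannot separate new costs from old ones.

Give her one more round, so that she also learns $\theta^1_{t-1}$. If $\gamma\ne0$, the first expression now reveals $\theta^2_{t-1}$, and the second then reveals $\theta^2_t$. Diversity about sales has spilled over to costs.

If $\gamma=0$, costs are a hidden mode, with $\mu=\tau/\rho$. Substituting backward through $m$ rounds leaves an unknown term $\pm(\rho/\tau)^m\theta^2_{t-m}$. This term fades if $\tau>\rho$ and grows if $\tau<\rho$.

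The pretence makes this only an illustration. Actual predecessors make errors, and those errors change how they weigh their signals. For instance, when $\gamma=0$ and $\tau=\rho$, the observer above has an error variance of order $1/m$, whereas the equilibrium error in the model of costs alone is of order $1/m^2+1/n$.

**Outline.** Section 2 gives the model and Section 3 the variational principle. Section 4 states the classification, and Section 5 treats other networks. Section 6 discusses earlier work. Section 7 gives an application and the limits of our results. Proofs are in the appendices.

## 2. Model

**State of the world.** Dates are integers. The state $\theta_t\in\mathbb R^p$ follows
$$\theta_t=A\theta_{t-1}+\nu_t,\qquad \nu_t\sim\mathcal N(0,I).$$
The matrix $A$ is invertible and has spectral radius below $1$. The process is stationary, with covariance $\Gamma$. Any nonsingular innovation covariance can be reduced to $I$ by a change of coordinates.

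**Information and observations.** There are $n$ nodes, and node $i$ has a neighborhood $N_i$. Links may be directed. The network is *complete* if every $N_i$ consists of all $n$ nodes.

There are $K$ signal types, with positive definite precision matrices $J_1,\dots,J_K$. Each node has a permanent type, and $J_{(i)}$ is the precision at node $i$. At each date a new agent $(i,t)$ sees the actions $a_{j,t-\ell}$ for $j\in N_i$ and $1\le\ell\le m$, together with a signal
$$s_{i,t}=\theta_t+\eta_{i,t},\qquad\eta_{i,t}\sim\mathcal N(0,J_{(i)}^{-1}).$$
The *shocks* $\nu_t$ and $\eta_{i,t}$ are mutually independent. The network and the types are commonly known.

**Preferences and best responses.** Agents have the correct prior and minimize $\mathbb E|a_{i,t}-\theta_t|^2$. Hence
$$a_{i,t}=\mathbb E\big[\theta_t\mid s_{i,t},\,(a_{j,t-\ell})_{j\in N_i,\,1\le\ell\le m}\big].\tag{1}$$
For $p=1$, this is DGH's model with a stationary state and a proper prior.

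We write $S[v]=v^*Sv$ for quadratic forms and $\|\cdot\|$ for the operator norm. The semidefinite order is $\preceq$, and $\Pi_X$ is the orthogonal projection onto a subspace $X$.

## 3. Updating and equilibrium

### 3.1. Stationary linear equilibrium

An *equilibrium* is an action process that satisfies (1) and is stationary and linear. This means that $a_{i,t}$ is a linear function of shocks dated $t$ or earlier, with square-summable coefficients that depend on dates only through lags.

**Proposition 1.** *An equilibrium exists for every network, assignment of types and memory.*

Following DGH, the *social signal* $r_{i,t}$ is the agent's expectation of $\theta_{t-1}$ given the actions she sees. Put
$$e_{i,t}=r_{i,t}-\theta_{t-1},\qquad\Sigma_i=\operatorname{Var}(e_{i,t}),\qquad P_i=I+A\Sigma_iA^\top.$$
Her *aggregation error* is $\|\Sigma_i\|$. By Bayes' rule, seeing her action amounts to seeing
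$$y_{i,t}:=(P_i^{-1}+J_{(i)})a_{i,t}=P_i^{-1}Ar_{i,t}+J_{(i)}s_{i,t}.\tag{2}$$

### 3.2. The value of one more round

From here through Section 4, the network is complete and each type occupies at least $\alpha n$ nodes, for a fixed $\alpha>0$. Everyone has the same social signal, so we write $r_t,e_t,\Sigma,P$. Positive constants $c,C$ depend only on $A$, the $J_k$ and $\alpha$, unless stated otherwise.

Consider an outsider who sees $\ell$ rounds of equilibrium play. Let $S_\ell$ be the conditional covariance of $\theta_{t-1}$ given rounds $t-\ell,\dots,t-1$. Thus $S_0=\Gamma$ and $S_m=\Sigma$. Put $\widehat P_\ell=I+AS_\ell A^\top$, and define the arithmetic and harmonic mean precisions
$$\bar J=\frac1n\sum_jJ_{(j)},\qquad H=\Big(\frac1n\sum_jJ_{(j)}^{-1}\Big)^{-1}.$$

**Lemma 1.** *In every equilibrium on the complete network, for $0\le\ell\le m$,*
$$S_{\ell+1}^{-1}=P^{-1}+n(\bar J-H)+\Big(2-\frac1n\Big)H+\Big(1-\frac1n\Big)^2H\Big(P^{-1}-\widehat P_\ell^{-1}+\frac Hn\Big)^{-1}H.$$

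At $\ell=m$ this gives $S_{m+1}^{-1}=P^{-1}+n\bar J$. An outsider who remembers one round more than everyone else always has error $O(1/n)$, because she can reconstruct their social signal. Giving that extra round to everyone is a different matter, since the social signal then changes too.

### 3.3. A variational principle

Let
$$U=\{g:J_1g=\dots=J_Kg\},\qquad D=U^\perp,\qquad M=A^{-1}J_1.$$
The *diversity space* $D$ is the sum of the ranges of the matrices $J_k-J_1$. Only the restriction of $M$ to $U$ will matter, so the choice of type $1$ is immaterial.

The example suggests a rule for passing knowledge forward. An observer who knows $v^\top\theta_{t-1}$ can read $(M^\top v)^\top\theta_t$ from round $t$. By comparing types she can also read $d^\top\theta_t$ for any $d\in D$. For a sequence $\mathbf v=(v_0,\dots,v_m)$ in $\mathbb R^p$, define
$$\mathcal E(\mathbf v)=|v_0|^2+\sum_{\ell=0}^{m-1}\big|\Pi_U(v_{\ell+1}-M^\top v_\ell)\big|^2+\frac1n\sum_{\ell=0}^m|v_\ell|^2.$$
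The three terms charge for an unknown starting point, for departures from the rule, and for sampling noise. None involves an equilibrium object.

**Proposition 2.** *On the complete network with type shares at least $\alpha$, the following hold for all $n,m$ and every equilibrium.*

*(i) Every sequence satisfies $\sum_\ell\Sigma[v_\ell]\le C\mathcal E(\mathbf v)$.*

*(ii) Every $v\in\mathbb R^p$ is the last term of a sequence satisfying $\mathcal E(\mathbf v)\le C\sum_\ell\Sigma[v_\ell]$.*

For $p=1$, the equilibrium error is therefore comparable to the smallest eigenvalue of $\mathcal E$.

## 4. How much diversity and memory does aggregation require?

### 4.1. Hidden modes and the memory threshold

Put $U_0=\mathbb R^p$ and $V_0=\{0\}$. For $\ell\geq1$, put
$$U_\ell=\{g:g,Mg,\dots,M^{\ell-1}g\in U\},\qquad V_\ell=U_\ell^\perp=D+M^\top D+\dots+(M^\top)^{\ell-1}D.$$
The *memory threshold* $m^*$ is the least $\ell$ with $U_\ell=\{0\}$, or $\infty$ if there is none.

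**Definition 1.** A *hidden mode* is a pair $(\mu,g)\in\mathbb C\times\mathbb C^p$ with $g\ne0$ and $J_kg=\mu Ag$ for all $k$. Let $\lambda$ be the smallest $|\mu|$ among hidden modes, with $\lambda=\infty$ if there are none.

Since $U_{\ell+1}=U\cap M^{-1}U_\ell$, these spaces shrink strictly until they become constant. So $W:=U_p$ is the largest $M$-invariant subspace of $U$. The hidden modes are the eigenpairs of $M_W$, the restriction of $M$ to $W$. Hence $m^*\le p$ if there is no hidden mode, and $m^*=\infty$ otherwise.

### 4.2. The four regimes

**Theorem 1.** *Consider the complete network with type shares at least $\alpha$. For all $n,m\ge1$ and every equilibrium, $\Sigma[v]\le C|v|^2/n$ for all $v\in V_m$. Moreover:*

*(a) If there is no hidden mode, then $\|\Sigma\|\ge c$ for $m<m^*$, and $c/n\le\|\Sigma\|\le C/n$ for $m\ge m^*$.*

*(b) If $1<\lambda<\infty$, then for each $\delta\in(0,\lambda-1)$,*
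$$c\big(n^{-1}+(\lambda+\delta)^{-2m}\big)\le\|\Sigma\|\le C\big(n^{-1}+(\lambda-\delta)^{-2m}\big).$$

*(c) If $\lambda=1$, let $b$ be the size of the largest Jordan block of $M_W$ with an eigenvalue of modulus $1$. For each $\delta>0$,*
$$c\big(n^{-1}+(1+\delta)^{-2m}\big)\le\|\Sigma\|\le C\big(n^{-1/b}+m^{-2}\big).$$
*If there is one signal type and $b=1$, the upper bound is tight up to a constant.*

*(d) If $\lambda<1$, then $\|\Sigma\|\ge c$.*

*The constants depend only on $A$, the $J_k$, $\alpha$ and, where it appears, $\delta$.*

**Corollary 1.** *In this setting, along any sequence of equilibria with $n,m\to\infty$, the aggregation error vanishes if and only if no hidden mode has $|\mu|<1$. In regime (b), the memory needed for error $O(1/n)$ is $(1+o(1))\log n/(2\log\lambda)$.*

Take $p=1$ and $A=\rho$. Two distinct precisions give $m^*=1$, which is DGH's signal diversity. A common signal variance $\sigma^2$ gives $\lambda=1/(|\rho|\sigma^2)$. Memory can then replace diversity exactly when $|\rho|\sigma^2\le1$.

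#### 4.2.1. Discussion of the proof

The upper bounds come from putting suitable sequences into Proposition 2(i). The lower bounds are harder. A hidden mode would be invisible if predecessors made no errors, but small errors might expose it over a long record.

We therefore study how actions respond over time to a one-time change in signals. Because memory is $m$, the generating function of this response has an inverse that is a polynomial of degree at most $m$. In particular, it is nonsingular throughout the unit disc. If errors are small, however, its rows in the hidden directions are close to $I+zM_W^{-1}$, which is singular at $z=-\mu$. These facts conflict when $|\mu|<1$. When $|\mu|\ge1$, the degree bound limits how close the two can be.

### 4.3. Diversity and memory multiply

**Corollary 2.** *Fix signal types with $q=\dim D\ge1$. Then $m^*\ge\lceil p/q\rceil$, with equality for almost every admissible $A$. For such $A$, in the setting of Theorem 1, the error is of order $1/n$ if $mq\ge p$ and of order $1$ if $mq<p$.*

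*Proof.* The inequality holds because $\dim V_\ell\le\ell q$. Equality fails only if all $p\times p$ minors of a matrix spanning $V_{\lceil p/q\rceil}$ vanish. These minors are polynomials in $M$. They are not all identically zero: take a basis whose first $q$ vectors span $D$, and let $M^\top$ shift it cyclically by $q$ places. Finally, $A\mapsto A^{-1}J_1$ is a diffeomorphism of the invertible matrices, so it preserves null sets. ∎

## 5. Aggregation in other networks

On an incomplete network, neighbors have different social signals. This might spoil the comparison of types, or it might supply variation that replaces diversity. The next result shows that neither effect moves the threshold for DGH's benchmark, an error of order one over the degree.

When types are drawn at random, call a node *mixed* if it has each type with probability at least $\alpha$.

**Theorem 2.** *Fix $A$, the $J_k$, $\alpha>0$ and $m$.*

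*(a) Suppose $m\ge m^*$. Take any sequence of networks, with types drawn once and independently across nodes. The type probabilities may depend on the node. Suppose every node observes at least $\alpha n$ mixed nodes. There is a $C$ such that, with probability tending to $1$ as $n\to\infty$, some equilibrium has $\max_i\|\Sigma_i\|\le C/n$.*

*(b) Suppose $m<m^*$. There is a $c>0$ such that, on every network whose neighborhoods have at most $d\geq1$ nodes, for every assignment of types and in every equilibrium,*
$$\max_i\|\Sigma_i\|\ge c\,d^{-m/(m+1)}.$$

Part (a) needs no block structure and no randomness in the links. Its main difficulty is that a node's permanent type could become correlated with its error through feedback. We show that when errors are small, the next generation's weights are nearly determined by each node's links to a bounded sample of nodes. Random types are balanced on every set with so short a description.

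## 6. Related literature

The model, the social signal and the idea of identifying the state by comparing types come from DGH. Their positive result and their two negative results on identical signals concern a scalar state and fixed memory. Their Section 8.2 discusses independent coordinates and proposes the general case. The comparison of types gives the space $D$. The spillover from $D$ to $V_m$, the variational principle and the bounds that are uniform in memory are, to our knowledge, new. Theorem 2(b) is a counterpart of their Theorem 2. It gives a polynomial gap for the worst agent, while theirs gives an unquantified gap for a positive fraction of agents.

Frongillo, Schoenebeck and Tamuz (2011) reduce best responses on the complete network to a scalar recursion, for a scalar random walk and one round of memory. Lemma 1 plays that role here. They also show that learning is perfect if agents carry forward their previous social signal. This is the mechanism behind our outsider with $m+1$ rounds. Moscarini, Ottaviani and Smith (1998) and Lévy, Pęski and Vieille (2024) study changing binary states. Dasaratha and He (2019) quantify confounding in networks with a fixed state.

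The spaces $V_\ell$ and the eigenvector test have the form of the observability criteria of Kalman (1960) and Hautus (1969). Fernández-Villaverde, Rubio-Ramírez, Sargent and Watson (2007) give an eigenvalue condition for recovering shocks from a given linear system. Rondina and Walker (2021) and Huo and Pedroni (2023) show that non-invertibility can keep an infinite history of equilibrium outcomes from revealing fundamentals. Our use of zeros in the unit disc follows that literature. Here the observed system changes with the memory and the errors of its observers, and we bound those errors for finite $n$ and $m$.

## 7. Discussion and extensions

### 7.1. Which expertise should an organization diversify?

DGH recommend having both experts and non-experts on every dimension. With longer records, much less can suffice.

Let $A=\operatorname{diag}(\rho_1,\dots,\rho_p)$ and $J_1=\operatorname{diag}(\tau_1,\dots,\tau_p)$, on the complete network. Give half the nodes one additional signal, about the sum of the coordinates, so that $J_2=J_1+\mathbf1\mathbf1^\top$. Hidden modes are the eigenvectors of $M$ orthogonal to $\mathbf1$. If the ratios $\tau_i/\rho_i$ are distinct, there are none. This one extra signal and $p$ rounds of memory then give error $O(1/n)$ on every coordinate.

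If instead two ratios coincide and have modulus below $1$, we are in regime (d). One group is better informed about every coordinate, and aggregation still fails at all memories.

### 7.2. What remains open

Our lower bounds concern the worst linear statistic of the state. They do not say that every statistic outside $V_m$ is learned poorly. The bounds in the boundary case $\lambda=1$ do not match in general.

The results on growing memory use the complete network, where an observer's older information is contained in that of the agents she observes. On other networks, Theorem 2(a) does not exclude additional bad equilibria, and Theorem 2(b) does not exclude slowly vanishing errors.

## Appendix A. Existence: Proof of Proposition 1

We adapt DGH's fixed-point argument. A *window law* is the covariance matrix of a centered Gaussian vector
$$\big(\theta_0,\dots,\theta_m;\ (\eta_{j,t},e_{j,t})_{j\le n,\,1\le t\le m}\big)$$
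with three properties:

- States and noises have their true joint law.
- Each $e_{j,t}$ is uncorrelated with shocks dated $t$ or later.
- Each $\operatorname{Var}(e_{j,t})\preceq\Gamma$.

Window laws form a nonempty compact convex set $\mathcal K$.

Given a window law, define $y_{j,t}$ by the right side of (2), using $r_{j,t}=\theta_{t-1}+e_{j,t}$ and $P_{j,t}=I+A\operatorname{Var}(e_{j,t})A^\top$. Put
$$e_{i,m+1}=\mathbb E[\theta_m\mid (y_{j,t})_{j\in N_i,\,1\le t\le m}]-\theta_m.$$
Append independent shocks for date $m+1$, discard the oldest variables, and relabel dates. This defines a map $\Phi:\mathcal K\to\mathcal K$. Each round contains fresh nonsingular noise, so the $y$'s have nonsingular covariance and $\Phi$ is continuous. Brouwer's theorem gives a fixed point.

At a fixed point, $P_{j,t}$ does not depend on $t$. The update is then a fixed linear recursion that preserves the window law. It extends to a stationary process on $\mathbb Z$ in which each date's shocks are independent of the past. The actions defined by (2) satisfy (1).

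It remains to express actions in terms of shocks. The vector $(\theta_t,(y_{j,t})_j)$ follows an autoregression of order $m$ with nonsingular innovations. Let $X_t$ stack $m$ consecutive values, and let $w$ be a left eigenvector of the companion matrix with eigenvalue $\mu$. The first block of $w$ is nonzero, since otherwise all its blocks would vanish. Hence
$$\operatorname{Var}(w^*X_t)>|\mu|^2\operatorname{Var}(w^*X_{t-1}).$$
Stationarity forces $|\mu|<1$. So the recursion is stable, and the required representation follows. ∎

## Appendix B. Proofs for the variational principle

### B.1. Proof of Lemma 1

Knowing all signals at date $t-1$ and all earlier shocks leaves covariance $(I+n\bar J)^{-1}$ for $\theta_{t-1}$. Therefore
$$S_\ell\succeq(I+n\bar J)^{-1}\quad\text{for all }\ell.\tag{3}$$

Fix $\ell\le m$ and condition on rounds $t-\ell,\dots,t-1$. Then $\theta_t$ has covariance $\widehat P_\ell$. The forecast error $\theta_t-Ar_t$ has covariance $P$ and is independent of the last $m$ rounds. Hence $w=P^{-1}Ar_t$ satisfies
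$$\operatorname{Cov}(w,\theta_t)=P^{-1}(\widehat P_\ell-P),\qquad\operatorname{Var}(w)=P^{-1}(\widehat P_\ell-P)P^{-1}.$$
Let $Y=P^{-1}-\widehat P_\ell^{-1}\succeq0$. Regressing $w$ on $\theta_t$ gives coefficient $Y$ and residual covariance $Y$.

Round $t$ reveals $w+J_{(j)}\theta_t+J_{(j)}\eta_{j,t}$ for each $j$. If $Y$ is nonsingular, the precision $\mathcal I$ that these observations add is
$$\mathcal I[g]=\min_x\Big\{Y^{-1}[Yg-x]+\sum_jJ_{(j)}^{-1}[J_{(j)}g+x]\Big\}.$$
Expanding and minimizing gives
$$\mathcal I=Y+n\bar J-(n-1)^2(Y^{-1}+nH^{-1})^{-1}.$$
Now substitute
$$(Y^{-1}+nH^{-1})^{-1}=\frac Hn-\frac Hn\Big(Y+\frac Hn\Big)^{-1}\frac Hn.$$
The resulting formula extends to singular $Y$ by continuity. By stationarity $S_{\ell+1}^{-1}=\widehat P_\ell^{-1}+\mathcal I$, which is the claim. ∎

### B.2. Proof of Proposition 2

Put $T_\ell=(S_\ell^{-1}+A^\top A)^{-1}$. Since $\Sigma\preceq\Gamma$, we have $c\Sigma\preceq T_m\preceq\Sigma$. Also $T_\ell\succeq T_m$ for $\ell\le m$. The Woodbury identity gives $\widehat P_\ell^{-1}=I-AT_\ell A^\top$, so Lemma 1 becomes
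$$T_{\ell+1}^{-1}=G+B^\top(T_\ell-T_m+Z)^{-1}B,\tag{4}$$
where
$$G=A^\top A+P^{-1}+\Big(2-\frac1n\Big)H+n(\bar J-H),\qquad B=\Big(1-\frac1n\Big)A^{-1}H,\qquad Z=\frac1nA^{-1}HA^{-\top}.$$

Next, observe that
$$(\bar J-H)[g]=\min_x\frac1n\sum_jJ_{(j)}^{-1}[J_{(j)}g-x],$$
with minimizer $x=Hg$. Since all type shares are at least $\alpha$, this is comparable to $\sum_k|(J_k-J_1)g|^2$, and hence to $|\Pi_Dg|^2$. It also shows that $Hg=J_1g$ on $U$. Write $\asymp$ for comparability up to constants in the semidefinite order. Using $0\prec P^{-1}\preceq I$, we obtain
$$G\asymp\Pi_U+n\Pi_D,\qquad Z\asymp I/n,\qquad B\Pi_U=(1-1/n)M\Pi_U.\tag{5}$$

For positive definite $X$, completing the square gives
$$(G+B^\top X^{-1}B)^{-1}[v]=\min_u\big\{G^{-1}[v-B^\top u]+X[u]\big\}.$$
Apply this to (4) and subtract $T_m[v]$:
$$(T_{\ell+1}-T_m)[v]=\min_u\big\{G^{-1}[v-B^\top u]+Z[u]+(T_\ell-T_m)[u]\big\}-T_m[v].$$
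Iterate from $\ell=0$ to $\ell=m-1$. The final left side is zero, so for every $v$,
$$0=\min_{\mathbf v:\,v_m=v}\Big\{\mathcal E'(\mathbf v)-\sum_{\ell=0}^mT_m[v_\ell]\Big\},\tag{6}$$
where
$$\mathcal E'(\mathbf v)=T_0[v_0]+\sum_{\ell=0}^{m-1}\big(G^{-1}[v_{\ell+1}-B^\top v_\ell]+Z[v_\ell]\big).$$

By (5), $c\mathcal E\le\mathcal E'\le C\mathcal E$. Indeed, replacing $\Pi_UB^\top$ by $\Pi_UM^\top$ changes the $\ell$th residual by $O(|v_\ell|/n)$. The $D$-components of the residuals contribute at most $Cn^{-1}\sum_\ell|v_\ell|^2$. Finally,
$$|v_m|^2/n\le C\big(G^{-1}[v_m-B^\top v_{m-1}]+Z[v_{m-1}]\big).$$
Both parts of the proposition now follow from (6) and $T_m\asymp\Sigma$. ∎

## Appendix C. Proof of Theorem 1

### C.1. Notation and strategy

Write $\varepsilon=\|\Sigma\|$ and $V=V_p=W^\perp$. By (3), $c/n\le\varepsilon\le\|\Gamma\|$. Proposition 2(i) extends to complex sequences by taking real and imaginary parts.

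Every equilibrium variable is linear in the standardized shocks $\nu_t$ and $J_{(j)}^{1/2}\eta_{j,t}$. A *perturbation* changes finitely many of these shocks. Its *length* $\kappa$ is the Euclidean norm of the change, and $\Delta$ denotes the induced change in a variable. On any network, Cauchy–Schwarz gives
$$|v^\top\Delta e_{i,t}|^2\le\kappa^2\Sigma_i[v].\tag{7}$$
Coefficients depend only on lags, so a perturbation confined to two dates also satisfies
$$\sum_t|v^\top\Delta e_{i,t}|^2\le2\kappa^2\Sigma_i[v].\tag{8}$$

Steps 1 and 2 prove the upper bounds. Step 3 gives the lower bounds for $m<p$, and Step 4 those for $m\ge p$. Step 5 proves the tightness claim in (c).

### C.2. Carrying out the steps

**Step 1: The space $V_m$ is learned.** Let $v\in V_m$. Since $V_m=V_{\min(m,p)}$ and $V_{\ell+1}=D+M^\top V_\ell$, there is a sequence with
$$v_0=0,\qquad v_m=v,\qquad v_{\ell+1}-M^\top v_\ell\in D.$$
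It can be chosen with at most $p$ nonzero terms, each of norm at most $C|v|$. Proposition 2(i) gives $\Sigma[v]\le C|v|^2/n$. This proves the first assertion, and (a) for $m\ge m^*$.

**Step 2: Upper bounds with hidden modes.** These are trivial for $m<p$, so let $m\ge p$. We use the following case of the pole assignment theorem (Wonham, 1967). If a space is spanned by a subspace $D$ and its iterated images under a linear map, then adding a suitable map with range in $D$ makes that map nilpotent.

Apply this to $M^\top$ on $V$, and extend the added map by zero on $W$. We get a matrix $F$ that is nilpotent on $V$ and satisfies $\Pi_UF=\Pi_UM^\top$. On $\mathbb R^p/V$ it induces the invertible map $M_W^\top$. So $\mathbb R^p=V\oplus V'$, where $V'$ is $F$-invariant and $F|_{V'}$ is similar to $M_W^\top$. By Step 1, it suffices to bound $\Sigma[v]$ for unit vectors $v$ in each generalized eigenspace of $F|_{V'}$. Let $\mu$ be the eigenvalue.

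If $|\mu|>1$, take $v_\ell=F^{\ell-m}v$, with inverses taken on $V'$. Then
$$\Sigma[v]\le C\big(|F^{-m}v|^2+n^{-1}\big)\le C\big(m^{2p}|\mu|^{-2m}+n^{-1}\big).$$
This gives the upper bound in (b), and it suffices for these eigenspaces in (c).

If $|\mu|=1$, put $f(s)=\sum_{j<s}(F/\mu)^jv$. This is a vector polynomial in $s$ of degree at most $b$, with $f(0)=0$ and $f(1)=v$. For $p\le L\le m$, set $v_{m-L+s}=\mu^sf(s)$ for $0\le s\le L$, and set earlier terms to zero. Each of the last $L$ residuals $v_{\ell+1}-Fv_\ell$ has norm $1$. Hence
$$\sum_{s=0}^L|\Sigma^{1/2}f(s)|^2\le C\big(L+L^{2b+1}/n\big).$$

Every vector polynomial $\varphi$ of degree at most $p$ satisfies
$$|\varphi(1)-\varphi(0)|^2\le CL^{-3}\sum_{s=0}^L|\varphi(s)|^2\qquad(L\ge p).$$
To see this, rescale to $[0,1]$. The normalized discrete $L^2$ norms converge to the continuous one, and all norms on polynomials of bounded degree are equivalent. So these norms uniformly bound the derivative.

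Thus $\Sigma[v]\le C(L^{-2}+L^{2b-2}/n)$, which holds trivially for $1\le L<p$ as well. Taking $L=\min(m,\lceil n^{1/(2b)}\rceil)$ gives the upper bound in (c).

**Step 3: Short memory.** Suppose $m<p$ and $U_m\ne\{0\}$. We construct constants $c_0,\dots,c_m>0$ such that $\varepsilon\le\min_\ell c_\ell/4$ would imply $T_\ell\succeq c_\ell\Pi_{U_\ell}$ for all $\ell\le m$. At $\ell=m$ this contradicts $T_m\preceq\Sigma$, so $\varepsilon\ge c$.

The matrix $T_0$ is fixed and positive definite, which gives $c_0$. Assume the bound at some $\ell<m$. Since $V_\ell\subseteq V_m$, Step 1 gives $T_m\preceq2\varepsilon\Pi_{U_\ell}+CI/n$. Therefore
$$T_\ell-T_m\succeq\tfrac12c_\ell\Pi_{U_\ell}-CI/n.$$
Choose a constant $\beta\in(0,1]$ with $\beta CI/n\preceq Z$. As $T_\ell-T_m\succeq0$,
$$T_\ell-T_m+Z\succeq\beta(T_\ell-T_m)+Z\succeq\tfrac12\beta c_\ell\Pi_{U_\ell}.$$

For positive definite $X$, the bound $X\succeq c\Pi_{U_\ell}$ is equivalent to $X^{-1}[u]\le|u|^2/c$ for all $u\in U_\ell$. If $g\in U_{\ell+1}$, then (5) gives $Bg\in U_\ell$ and $G[g]\le C|g|^2$. So (4) bounds $T_{\ell+1}^{-1}[g]$ by a constant times $|g|^2$. This defines $c_{\ell+1}$.

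We have proved the rest of (a), and all lower bounds for $m<p$.

**Step 4: Long memory.** Suppose $m\ge p$ and $W\ne\{0\}$. Put $\Theta=\Pi_W+\sqrt n\,\Pi_V$. By Step 1, $\|\Theta\Sigma\Theta\|\le C$.

*The response function.* For $x\in\mathbb R^p$, change each signal $s_{j,0}$ by $J_{(j)}^{-1}A\Theta^{-1}x$, and leave signals at other dates unchanged. By (2), $\Delta y_{j,t}$ is the same for all $j$. Write it as $A\Theta^{-1}R_tx$. Then $R_t=0$ for $t<0$, and $R_0=I$.

The social signal is a fixed linear function of the last $m$ rounds. So $R_t=\sum_{\ell=1}^mQ_\ell R_{t-\ell}$ for $t\ge1$, with fixed matrices $Q_\ell$. The power series $R(z)=\sum_tR_tz^t$ thus has the polynomial inverse
$$Q(z)=I-\sum_{\ell=1}^mQ_\ell z^\ell.$$
Moreover, $A^{-1}P^{-1}A=I-T_mA^\top A$, so
$$R_tx=\Theta(I-T_mA^\top A)\Delta r_t\qquad(t\ge1).\tag{9}$$

*Its size.* This change in signals can be produced by a perturbation of length at most $C|x|$, confined to dates $0$ and $1$. Split $\Theta^{-1}x=n^{-1/2}\Pi_Vx+\Pi_Wx$. For the first part, change the date-$0$ noises. For the second, put $g=M_W^{-1}\Pi_Wx$. Since $g\in U$,
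$$J_{(j)}^{-1}A\Pi_Wx=J_{(j)}^{-1}J_1g=g\quad\text{for all }j.$$
So we may take $\Delta\nu_0=g$ and $\Delta\nu_1=-Ag$, which moves $\theta_0$ by $g$ and moves no other state.

It follows that $\Delta r_t=\Delta e_t+\mathbf1\{t=1\}g$. Also
$$\|\Theta T_m\|\le\|\Theta T_m^{1/2}\|\,\|T_m^{1/2}\|\le C\sqrt\varepsilon.$$
Combining these facts with (8) and (9) gives $R(z)=I+zM_W^{-1}\Pi_W+E(z)$, where $E(z)=\sum_{t\ge1}E_tz^t$ and
$$\sum_t\|E_t\|^2\le C,\qquad\sum_t\|\Pi_WE_t\|^2\le C\varepsilon.\tag{10}$$

*Its inverse.* Fix $\varrho\in(0,1)$, and let constants depend on it. By (10), $R$ is analytic in the unit disc and bounded by a constant on $|z|\le(1+\varrho)/2$. Its determinant has no zeros, because $QR=I$, and equals $1$ at the origin. For a suitable $C$, the function $\log(C/|\det R|)$ is therefore nonnegative and harmonic on that smaller disc. Harnack's inequality gives $|\det R(z)|\ge c$ for $|z|\le\varrho$. By Cramer's rule, $\|Q(z)\|\le C$ there.

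*Conclusion.* Choose an eigenvalue $\mu$ of $M_W$ with $|\mu|=\lambda$, and a unit left eigenvector $v$ in the complexification of $W$. From $RQ=I$,
$$\varphi(z):=v^*E(z)Q(z)=v^*-(1+z/\mu)\,v^*Q(z).$$
The second expression shows that $\varphi$ is a polynomial of degree at most $m+1$ with $|\varphi(-\mu)|=1$. The first, together with (10), shows that $|\varphi(z)|\le C\sqrt\varepsilon$ for $|z|\le\varrho$.

If $\lambda<1$, take $\varrho=\lambda$. Then $\varepsilon\ge c$, proving (d). If $\lambda\ge1$, apply the maximum principle to $z^{-m-1}\varphi(z)$ outside the disc of radius $\varrho$. This gives
$$1\le C\sqrt\varepsilon\,(\lambda/\varrho)^{m+1}.$$
Taking $\varrho=\lambda/(\lambda+\delta)$ proves the displayed lower bounds in (b) and (c).

**Step 5: Tightness at the boundary.** Suppose there is one type, $\lambda=1$ and $b=1$. Then $U=\mathbb R^p$, and $M^\top$ splits into an expanding part and a neutral part with bounded powers. Apply Proposition 2(ii) to a nonzero $v$ in the neutral subspace. The residuals $\omega_\ell=v_{\ell+1}-M^\top v_\ell$ satisfy
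$$|v_0|^2+\sum_\ell|\omega_\ell|^2\le\mathcal E(\mathbf v).$$

The expanding component of $v_m$ is zero. Solving backward expresses the expanding components as geometrically weighted sums of residuals, so their squared norms sum to at most $C\mathcal E(\mathbf v)$. Solving forward bounds each neutral component by
$$C\Big(|v_0|+\sum_\ell|\omega_\ell|\Big)\le C\sqrt{m\mathcal E(\mathbf v)}.$$
Hence $0<\mathcal E(\mathbf v)\le C\varepsilon\sum_\ell|v_\ell|^2\le C\varepsilon m^2\mathcal E(\mathbf v)$, and $\varepsilon\ge c/m^2$. ∎

## Appendix D. Proof of Theorem 2

Constants may now depend on $m$. We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$, with the types held fixed.

### D.1. Proof of part (a)

We find a compact convex set of window laws with small errors that the map $\Phi$ of Appendix A preserves.

**Step 1: Balanced types.** Let $N_i'$ be the set of mixed nodes in $N_i$. For mixed $j$, put
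$$\zeta_j^k=\frac{\mathbf1\{j\text{ has type }k\}}{\Pr(j\text{ has type }k)}-1.$$
These variables are centered, bounded by $1/\alpha$, and independent across $j$.

Fix an integer $h$, to be chosen in Step 5. A *test set* has the form $\{j\in N_i':N_j\cap F=F'\}$, where $F'\subseteq F$ are sets of nodes and $|F|\le h+1$. There are $O(n^{h+2})$ test sets, and they are nonrandom. By Hoeffding's inequality and a union bound, with probability tending to $1$,
$$\Big|\sum_{j\in X}\zeta_j^k\Big|\le n^{2/3}\quad\text{for all }k\text{ and all test sets }X.\tag{11}$$
Fix types satisfying (11). Taking $F=\varnothing$ shows that, for large $n$, every neighborhood contains at least $cn$ nodes of each type.

**Step 2: The set.** Let $\mathcal K'$ consist of the window laws satisfying, for all nodes and types and all $1\le t,\ell\le m$,
$$\|\Pi_{V_\ell}e_{j,t}\|_2\le L_\ell/\sqrt n,\tag{12}$$
$$\Big\|\frac1n\sum_{j\in N_i'}\zeta_j^ke_{j,t}\Big\|_2\le1/\sqrt n.\tag{13}$$
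The constants $L_\ell$ are chosen in Step 3. When squared, these constraints are linear in the covariance matrix. So $\mathcal K'$ is compact and convex, and it contains the law with zero errors.

Since $V_m=\mathbb R^p$, all error variances in $\mathcal K'$ are $O(1/n)$. By Brouwer's theorem and Appendix A, it suffices to show that the new errors $e_{j,m+1}$ satisfy (12) and (13).

**Step 3: The bounds (12) are preserved.** Fix $i$. Let $\bar y_t^k$ be the weighted average of $y_{j,t}$ over $N_i'$, with weights proportional to $1+\zeta_j^k$. Only nodes of type $k$ receive weight. Let $\bar e_t$ be the unweighted average of $e_{j,t}$ over $N_i'$. From (2), (11), (13) and $P_{j,t}=I+O(L_m^2/n)$,
$$\|\bar y_t^k-J_k\theta_t-A\theta_{t-1}-A\bar e_t\|_2\le C/\sqrt n.\tag{14}$$
The terms involving $L_m$ are $o(n^{-1/2})$. So for large $n$, this $C$ does not depend on the $L_\ell$.

We show by induction on $\ell$ that, for $\ell\le t\le m$, node $i$ can estimate $\Pi_{V_\ell}\theta_t$ with error at most $L_\ell/\sqrt n$. Start with $L_0=0$. Write a unit vector in $V_\ell$ as $u+M^\top v$, where $u\in D$, $v\in V_{\ell-1}$ and $|u|+|v|\le C$.

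The differences $\bar y_t^k-\bar y_t^1$ estimate $u^\top\theta_t$ within $C/\sqrt n$. Also, by (14),
$$v^\top M\theta_t=v^\top A^{-1}\bar y_t^1-v^\top\theta_{t-1}-v^\top\bar e_t+O(n^{-1/2}).$$
On the right, the first term is observed. The second is estimated by the induction hypothesis, and the third has norm at most $CL_{\ell-1}/\sqrt n$ by (12). So $L_\ell=C(1+L_{\ell-1})$ works. The conditional expectation does at least as well as this estimator, which gives (12) for the new errors.

**Step 4: A formula for the new errors.** Constants may now depend on $L_m$. Let $\vartheta=(\theta_0,\dots,\theta_m)$. Stack the variables $J_{(j)}^{-1/2}y_{j,t}$, and regress the result on $\vartheta$ to write it as $\sqrt n\,\Psi\vartheta+\xi$, with $\xi$ independent of $\vartheta$. Let $I_j$ be the projection onto the coordinates of nodes in $N_j$.

The block of $\sqrt n\,\Psi$ at a node of type $k$ is within $O(n^{-1/2})$ of the map
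$$\vartheta\mapsto\big(J_k^{-1/2}(J_k\theta_t+A\theta_{t-1})\big)_{t=1}^m.$$
A common null vector of these maps has $\theta_t\in U$ and $\theta_{t-1}=-M\theta_t$ for $1\le t\le m$. Then $\theta_m\in U_m=\{0\}$, so $\vartheta=0$. Consequently $\|\Psi\|\le C$ and $\Psi^\top I_j\Psi\succeq cI$.

Next, $\xi=z+\xi'$, where $z$ is the vector of standardized noises and $\mathbb E|\xi'|^2\le C$. By Bessel's inequality, $X=\operatorname{Cov}(\xi',z)$ has bounded Frobenius norm. Hence $\operatorname{Var}(\xi)=I+\Xi$, where $\Xi$ also has bounded Frobenius norm. Errors are uncorrelated with current and later noises, so $X$ is strictly triangular in time and $X^m=0$. Thus $\|(I+X)^{-1}\|\le C$, and
$$I+\Xi\succeq(I+X)(I+X)^\top\succeq cI.$$

Put
$$\Omega_j=(I+I_j\Xi I_j)^{-1}I_j\Psi,\qquad\Lambda_j=\Omega_j(\Psi^\top\Omega_j)^{-1}.$$
Both inverses are bounded by constants. Node $j$'s posterior mean $\hat\vartheta_j$ satisfies
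$$\hat\vartheta_j-\vartheta=\big(\operatorname{Var}(\vartheta)^{-1}+n\Psi^\top\Omega_j\big)^{-1}\big(\sqrt n\,\Omega_j^\top\xi-\operatorname{Var}(\vartheta)^{-1}\vartheta\big).$$
So $\sqrt n(\hat\vartheta_j-\vartheta)=\Lambda_j^\top\xi+O(n^{-1/2})$ in $\|\cdot\|_2$. The last block of this vector is $\sqrt n\,e_{j,m+1}$. To prove (13), it suffices to make $\|n^{-1}\sum_{j\in N_i'}\zeta_j^k\Lambda_j\|$ smaller than a given constant.

**Step 5: The bounds (13) are preserved.** Fix a small $\beta>0$; the constants below do not depend on it. Delete the eigenvalues of $\Xi$ of modulus at most $\beta$. This changes each $\Lambda_j$ by $O(\beta)$ and leaves a matrix $\Xi'$ of rank at most $C/\beta^2$.

Let the columns of $\mathsf O$ be an orthonormal basis for the sum of the ranges of $\Xi'$ and $\Psi$. Write $\Xi'=\mathsf O\mathsf X\mathsf O^\top$ and $\Psi=\mathsf O\psi$, and put $G_j=\mathsf O^\top I_j\mathsf O$. Then
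$$(I+I_j\Xi'I_j)^{-1}I_j\mathsf O=I_j\mathsf O(I+\mathsf XG_j)^{-1}.$$
The last inverse is bounded, because it equals $I-\mathsf X\mathsf O^\top I_j(I+I_j\Xi'I_j)^{-1}I_j\mathsf O$. Therefore
$$\Lambda_j=I_j\mathsf Of(G_j)+O(\beta),\qquad f(G)=(I+\mathsf XG)^{-1}\psi\,\big(\psi^\top G(I+\mathsf XG)^{-1}\psi\big)^{-1}.$$
All inverses here are bounded at every $G_j$. So $\|f(G_j)\|\le C$ and $\|f(G_j)-f(G_{j'})\|\le C\|G_j-G_{j'}\|$.

We now use Maurey's sampling argument (Pisier, 1981). Let $\mathsf O_l$ be the rows of $\mathsf O$ belonging to node $l$. Then
$$G_j=\sum_l\mathbf1\{l\in N_j\}\,\mathsf O_l^\top\mathsf O_l,\qquad\sum_l\operatorname{tr}(\mathsf O_l^\top\mathsf O_l)\le C/\beta^2.$$
Sample $h$ nodes independently, with probabilities $\pi_l$ proportional to these traces. The sample mean of $\mathbf1\{l\in N_j\}\mathsf O_l^\top\mathsf O_l/\pi_l$ is unbiased for $G_j$, with mean squared Frobenius error at most $C^2/(\beta^4h)$. Take $h=\lceil C^2/\beta^6\rceil$. Then some sample has error at most $\beta$ on average over $j$.

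Partition the nodes into at most $2^h$ cells, according to which sampled nodes they observe. The sample mean is constant on each cell. For each $j$, let $j^*$ be a fixed node of least error in its cell. Then $n^{-1}\sum_j\|G_j-G_{j^*}\|\le2\beta$, and so
$$\Big\|\frac1n\sum_{j\in N_i'}\zeta_j^k\Lambda_j\Big\|\le C\beta+C\sum_{\text{cells}}\Big\|\frac1n\sum_{j\in N_i'\cap\,\text{cell}}\zeta_j^kI_j\Big\|.$$
Each matrix on the right is diagonal. Its entries are $1/n$ times sums of $\zeta_j^k$ over test sets or empty sets. By (11), the right side is at most $C\beta+C2^hn^{-1/3}$. Choosing $\beta$ small and then $n$ large completes the proof. ∎

### D.2. Proof of part (b)

Let $\varepsilon=\max_j\|\Sigma_j\|\le\|\Gamma\|$. Fix a node $i$ and a unit vector $g\in U_m$. We construct a perturbation that moves $\theta_m$ by $g$ and leaves unchanged all the actions that agent $(i,m+1)$ observes.

Perturb the innovations at dates $0,\dots,m$ so that $\Delta\theta_t=(-M)^{m-t}g$ at those dates. This has length at most a constant $\kappa_0\ge1$. For $1\le t\le m$ we have $\Delta\theta_t\in U$, so $J_k\Delta\theta_t+A\Delta\theta_{t-1}=0$ for every $k$. By (2),
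$$\Delta y_{j,t}=(P_j^{-1}-I)A\Delta\theta_{t-1}+P_j^{-1}A\Delta e_{j,t}+J_{(j)}\Delta\eta_{j,t}.$$

For $t=1,\dots,m$ in turn, choose $\Delta\eta_{j,t}$ to make this zero for every $j\in N_i$. This is possible because $e_{j,t}$ depends only on earlier shocks. Let $\kappa_t\geq1$ bound the length of the perturbation after stage $t$. By (7) and $\|P_j^{-1}-I\|\le C\varepsilon$, each noise change at stage $t$ has norm at most $C\sqrt\varepsilon\,\kappa_{t-1}$. We may therefore take
$$\kappa_t^2=(1+Cd\varepsilon)\,\kappa_{t-1}^2.$$

At the end $\Delta r_{i,m+1}=0$, so $\Delta e_{i,m+1}=-g$. Applying (7) once more,
$$1\le\varepsilon\kappa_m^2\le C\varepsilon(1+d\varepsilon)^m.$$
If $d\varepsilon\le1$, this gives $\varepsilon\ge c$. Otherwise it gives $\varepsilon^{m+1}d^m\ge c$. In both cases $\varepsilon\ge c\,d^{-m/(m+1)}$. ∎
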